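# Observability of Feedforward Tanh Networks: ν Hidden Units Can Produce Order ν log ν Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding-window training of neural networks is analysed under an observability hypothesis: the outputs on any window of inputs must determine the weights. A window much longer than the number of weights is expected to ensure this. We show that no fixed ratio between the two is enough, even for a scalar input and pairwise distinct samples, if the input range is allowed to grow. The reason is that one hidden layer of $\nu$ tanh units can produce $(2/\pi-o(1))\,\nu\log\nu$ real zeros, whereas arctangent and error-function networks change sign at most $2\nu-1$ times.

For zero hidden biases and distinct slopes in a fixed compact subset of $(0,\infty)$, the logarithmic factor occurs for every hidden layer. In this class we find the exact leading term of the largest number of sign changes visible with $\Lambda$ digits of relative precision, when $\log\nu\ll\Lambda\ll\nu$. We also show that, in the same class, a window linear in $\nu$ does suffice on each fixed input interval.

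## 1. Introduction

The weights of a feedforward network can be treated as the constant state of a dynamical system and recovered by a state estimator. Alessandri, Maggiore and Sanguineti [1] used a sliding-window estimator for this purpose, and the approach remains in use [2]. The error bounds of [1] assume that the map from the $n$ weights to the outputs on a window is an injective immersion, whatever the inputs in the window. To meet this requirement, [1] recommends windows containing many more than $n$ measurements.

Some restrictions are unavoidable. Repeated inputs add no information, and with two or more input variables an arbitrarily long window may lie in a hyperplane. The basic case is therefore that of distinct scalar inputs. Here the question is whether tanh networks obey an analogue of Descartes' rule: is the number of real zeros at most a constant times the number of units?

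The weights of a minimal network are determined, up to symmetries, by its whole input–output map [3]. Moreover, $2n+1$ *generic* inputs suffice for identification [4] and for full rank at all minimal networks [5]. For *arbitrary* inputs, clearing denominators gives the bound $2^\nu-1$ on the zeros of a network with $\nu$ units, and the universal sample sets of [6] are likewise exponential. Linear bounds on zeros are known for sums of Gaussians [7] and for certain sums of radicals [8]. To our knowledge, no superlinear lower bound was known for tanh.

In this paper we prove that the linear rule is false for tanh (Theorem 1). For zero hidden biases and slopes in a fixed range, we also prove that our construction is asymptotically optimal at finite precision, including its constant (Theorem 2), and that the input range must grow (Theorem 3).

The mechanism is as follows. A tanh network without biases is a Riemann sum of a rational function, and the input sets the mesh. We give the rational function a sharp, rapidly oscillating peak. As the input grows, the nodes cross the peak one after another, and node $k$ reproduces about $\nu/k$ of the same oscillations. Summing over $k$ gives the logarithm.

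Studying tanh networks through their poles goes back at least to Fefferman [9]. The other tools are classical: rational Chebyshev functions [10], Möbius inversion, and estimates for bounded holomorphic functions [11].

## 2. The window length

Consider the network

$$
\gamma(\underline w,u)=c_0+\sum_{j=1}^{\nu}c_j\tanh(a_ju+b_j),\qquad u\in\mathbb R, \tag{1}
$$

where $\nu\ge2$ and $\underline w$ collects the $n=3\nu+1$ weights. Given data $(u_i,y_i)$ and $\mu>0$, the estimator of [1] chooses $\hat{\underline w}_t$ as a minimizer of

$$
\mu\|\underline w-\hat{\underline w}_{t-1}\|^2+\sum_{i=t-N}^{t}\big(y_i-\gamma(\underline w,u_i)\big)^2. \tag{2}
$$

Let $\underline H(\underline w)\triangleq(\gamma(\underline w,u_i))_{i=t-N}^t$ and $D\triangleq\partial\underline H/\partial\underline w$. The observability hypothesis asks that $D$ have rank $n$ and that $\underline H$ be injective, up to permutations and sign changes of the units.

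Fix $\kappa>1$. We work with the following hidden layers.

**Assumption A.** The hidden biases $b_j$ vanish, and $1\le a_1<\dots<a_\nu\le\kappa$.

The normalization $a_1\ge1$ only fixes the scale of the input. Define

$$
\omega_j(y)\triangleq\frac{2a_jy}{a_j^2+y^2},\qquad \Omega\triangleq\max_{y>0}\sum_{j=1}^\nu\omega_j(y).
$$

The maximum is attained at some $y_0\in[1,\kappa]$. Since $\omega_j\le1$, evaluation at $y=\sqrt\kappa$ gives

$$
\frac{2\sqrt\kappa}{1+\kappa}\,\nu\le\Omega\le\nu. \tag{3}
$$

For a nonzero network $f=\gamma(\underline w,\cdot)$, let $\|f\|\triangleq\sup_{u\ge0}|f(u)|$. Let $V(f,X,\Lambda)$ be the largest $M$ for which there are points $0<u_0<\dots<u_M\le X$ with

$$
f(u_{i-1})f(u_i)<0\quad(1\le i\le M),\qquad |f(u_i)|\ge e^{-\Lambda}\|f\|\quad(0\le i\le M),
$$

and put $V=0$ if there are no such points. Thus $V$ counts the sign changes in $(0,X]$ that are visible at relative precision $e^{-\Lambda}$. Logarithms are natural. The three theorems are proved in the Appendix.

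**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C=C(\kappa,\varepsilon)$ with the following property. For every hidden layer satisfying Assumption A and every $X\ge2$, there are output weights, with $c_0=0$, for which the network $f$ is nonzero and*

$$
V(f,X,C\log\nu)\ \ge\ (1-\varepsilon)\frac{\Omega}{\pi}\log\min(X,\nu)-C\nu. \tag{4}
$$

This network is odd, so it has as many negative zeros as positive ones. Take $X=\nu$, $\kappa$ close to $1$ and $\varepsilon$ small. By (3), the largest number of real sign changes of a network (1) is at least

$$
\Big(\frac2\pi-o(1)\Big)\nu\log\nu. \tag{5}
$$

For the estimator, the consequence is the following.

**Corollary.** *Let $\underline w$ satisfy Assumption A, with arbitrary output weights. There are a vector $\underline v\neq0$ and a set $\mathcal U\subset[-X,X]$, of cardinality at least twice the right-hand side of (4), such that:*

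1. *the networks $\gamma(\underline w+s\underline v,\cdot)$, $s\in\mathbb R$, are pairwise different functions but agree on $\mathcal U$;*
2. *for every window drawn from $\mathcal U$, the matrix $D(\underline w)$ has rank less than $n$;*
3. *on noise-free data generated by $\underline w$ on $\mathcal U$, the estimator (2) started at $\underline w+s\underline v$ never moves, for any $\mu>0$ and any $N$.*

*The same holds for all weights in some neighbourhood of $\underline w$ in $\mathbb R^n$, with $\mathcal U$ depending on the weights.*

*Proof.* Let $\underline v$ have the output weights of Theorem 1 and all other entries zero. Then $\gamma(\underline w+s\underline v,\cdot)=\gamma(\underline w,\cdot)+sf$. Let $\mathcal U$ be the zero set of $f$ in $[-X,X]$. This gives the first claim, and also $D\underline v=0$. If the previous estimate is $\underline w+s\underline v$, the cost (2) vanishes there and nowhere else. Finally, the sign changes of $f$ persist under small changes of the slopes and biases. □

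Hence no bound $N+1\ge Kn$ with an absolute constant $K$ guarantees observability on distinct inputs.

The hidden layers involved are common ones. Suppose that the biases are zero and the slopes are drawn independently from a fixed density. With probability tending to one, a fixed fraction of the $|a_j|$ lie in a fixed interval $[a,2a]$, and Theorem 1 applies to those units after rescaling.

The next theorem shows that the coefficient in (4) is the right one.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C=C(\kappa,\varepsilon)$ such that, for every nonzero network $f$ satisfying Assumption A, every $X\in[2,\infty]$ and every $\Lambda\ge\log\nu$,*

$$
V(f,X,\Lambda)\ \le\ \Big((1+\varepsilon)\frac\Omega\pi+C\Lambda\Big)\log\min(X,\nu+\Lambda)+C\nu. \tag{6}
$$

No bound on the output weights is assumed. If $\nu,X\to\infty$, $\Lambda/\log\nu\to\infty$ and $\Lambda/\nu\to0$, the two theorems give

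$$
\max_{c_0,\dots,c_\nu}V(f,X,\Lambda)=(1+o(1))\,\frac\Omega\pi\,\log\min(X,\nu), \tag{7}
$$

uniformly over the hidden layers in Assumption A. The upper bound remains $O(\nu\log\nu)$ when $\Lambda=O(\nu)$.

The last theorem shows that, under Assumption A, a proportional window is enough once the input range is fixed.

**Theorem 3.** *There is $C=C(\kappa)$ with the following property. Consider the networks satisfying Assumption A with $c_1\cdots c_\nu\ne0$, parametrized by their $2\nu+1$ slopes and output weights. On any window of more than $C\nu X$ distinct inputs in $[-X,X]$, where $X\ge2$, the map $\underline H$ is injective and its Jacobian has rank $2\nu+1$.*

By the Corollary, the factor multiplying $\nu$ here must grow at least like $\log X$.

## 3. Comparisons and conclusions

The logarithm depends on the choice of activation. The table lists the largest number of sign changes on $\mathbb R$ for $\nu$ hidden units with unrestricted weights.

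| activation | sign changes |
|---|---|
| rectified linear | at most $\nu+1$ |
| arctangent | at most $2\nu-1$ |
| error function | at most $2\nu-1$ |
| tanh or logistic | at least $(2/\pi-o(1))\,\nu\log\nu$ |

The first line counts affine pieces. The second follows from Rolle's theorem, since the derivative is rational with numerator of degree at most $2\nu-2$. For the third, perturb the slopes so that their absolute values are distinct. A nonzero combination of $\nu$ Gaussians with distinct variances has at most $2\nu-2$ zeros [7], and Rolle's theorem applies again. The last line is (5), because the logistic function is $(1+\tanh(z/2))/2$.

Counting weights therefore does not give a safe window length for tanh networks, even up to a constant factor. Under Assumption A, the number of oscillations at finite precision is given by (7).

These results have limits. They are asymptotic, and the output weights in Theorem 1 may be very large compared with $\|f\|$. Theorems 2 and 3 do not cover general biases. For sign changes of arbitrarily small amplitude we have not proved a matching upper bound: when $X$ is large and at most $\nu$, their maximal number under Assumption A lies between constant multiples of $\nu\log X$ and $\nu X$.

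## Appendix. Proofs

Assumption A holds throughout. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and $\varepsilon$ and may change from line to line. Sums over $k$ or $k'$ run over positive odd integers.

### A.1. Networks as Riemann sums

Write $f=c_0+f_0$ and set

$$
R(y)\triangleq\sum_{j=1}^\nu\frac{c_ja_j}{a_j^2+y^2}.
$$

The expansion $\tanh z=\sum_k 2z/\big(z^2+(k\pi/2)^2\big)$ gives

$$
f_0(u)=\frac2u\sum_kR\Big(\frac{k\pi}{2u}\Big),\qquad \operatorname{Re}u>0. \tag{8}
$$

By partial fractions, every even rational function that vanishes at infinity, and has no poles other than simple ones among the $\pm ia_j$, has the form of $R$ with complex coefficients.

For $J\subset\{1,\dots,\nu\}$ define

$$
B_J(y)\triangleq\prod_{j\in J}\frac{a_j+iy}{a_j-iy},\qquad T_J\triangleq\tfrac12\big(B_J+B_J^{-1}\big).
$$

The rational Chebyshev function $T_J$ is even and bounded at infinity. Its poles are the simple poles $\pm ia_j$, $j\in J$. For real $y$,

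$$
T_J(y)=\cos\Big(2\sum_{j\in J}\arctan\frac y{a_j}\Big).
$$

Since $|a\mp iye^{i\phi}|^2=a^2+y^2\pm2ay\sin\phi$, we also have

$$
-\log|B_J(ye^{i\phi})|=\sum_{j\in J}\operatorname{artanh}\big(\omega_j(y)\sin\phi\big),\qquad y>0,\quad 0\le\phi<\frac\pi2. \tag{9}
$$

### A.2. Proof of Theorem 1

We may assume that $\nu$ is large, since otherwise (4) holds trivially for large $C$. Put $\delta=\varepsilon/3$ and choose an integer $q\ge1$ with $(1-\delta)^{-2q}\ge12$.

**Step 1: an oscillating peak.** Choose disjoint sets of units $J_1,\dots,J_{2q}$, each of size $d=\lfloor\delta\Omega/(2q)\rfloor\ge c\nu$. Let $J_0$ contain the remaining units. Since $\omega_j\le1$,

$$
\sum_{j\in J_0}\omega_j(y_0)\ge(1-\delta)\Omega. \tag{10}
$$

Let $\phi_0=C_1/\nu$ and $\zeta=y_0e^{i\phi_0}$. We have $\omega_j(y_0)\ge1/\kappa$ for all $j$. By (9), if the constant $C_1\ge1$ is large enough, then

$$
|T_{J_l}(\bar\zeta)|=|T_{J_l}(\zeta)|\ge\sinh\Big(\frac{d\sin\phi_0}\kappa\Big)\ge8q,\qquad 1\le l\le2q.
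$$

Put $\zeta_l=\zeta$ for $l\le q$ and $\zeta_l=\bar\zeta$ for $l>q$, and define

$$
\widetilde R(y)\triangleq(2y_0y)^{2q}\,T_{J_0}(y)\prod_{l=1}^{2q}\frac{1-T_{J_l}(y)/T_{J_l}(\zeta_l)}{y^2-\zeta_l^2}.
$$

The numerator of the $l$-th factor vanishes at $\pm\zeta_l$, so these singularities are removable. As the sets $J_l$ are disjoint, the remaining poles are simple and lie among the $\pm ia_j$. Moreover, $\widetilde R$ is even and is $O(y^{-2q})$ at infinity. Hence $\widetilde R=\sum_j\tilde c_ja_j/(a_j^2+y^2)$ for some complex $\tilde c_j$.

We take $c_0=0$ and $c_j=\operatorname{Re}\tilde c_j$, so that $R=\operatorname{Re}\widetilde R$ on the real line. For $y=y_0e^t$,

$$
|y^2-\zeta^2|^2=(2y_0y)^2(\sinh^2t+\sin^2\phi_0).
$$

On the real line, the product of the $2q$ numerators differs from $1$ by at most $(1+\frac1{8q})^{2q}-1<\frac12$. Therefore

$$
R(y_0e^t)=\rho(t)E(t)\cos\theta(t),\qquad \tfrac12\le\rho(t)\le\tfrac32, \tag{11}
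$$

where

$$
E(t)\triangleq(\sinh^2t+\sin^2\phi_0)^{-q},\qquad \theta(t)\triangleq2\sum_{j\in J_0}\arctan\frac{y_0e^t}{a_j}.
$$

**Step 2: one node dominates.** For odd $k$ put $h_k=\frac12\log(1+2/k)$, so that

$$
\sinh h_k=\frac{e^{-h_k}}k\in\Big[\frac1{2k},1\Big].
$$

Let $K=\min\{X/3,\ \delta/(2\phi_0)\}$. Then $K\le\nu$ and $\log K\ge\log\min(X,\nu)-C$. If $K<1$, (4) is again trivial, so assume $K\ge1$. For odd $k\le K$, let $I_k$ be the interval of inputs

$$
u=\frac{k\pi}{2y_0}e^{-t},\qquad |t|\le(1-2\delta)h_k.
$$

On a logarithmic scale the centres of $I_k$ and $I_{k+2}$ are $2h_k$ apart, and $h_{k+2}<h_k$. So these intervals are disjoint. Also $I_k\subset(0,3k]\subset(0,X]$.

For $u\in I_k$, formula (8) reads

$$
\frac u2f(u)=\sum_{k'}R\big(y_0e^{\,t+\log(k'/k)}\big). \tag{12}
$$

Since $k\le K$, we have $\sin\phi_0\le\delta\sinh h_k$. By convexity, $|\sinh t|\le(1-2\delta)\sinh h_k$. For the term $k'=k$ this gives

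$$
\rho(t)E(t)\ge\tfrac12\big((1-\delta)\sinh h_k\big)^{-2q}\ge6(\sinh h_k)^{-2q}. \tag{13}
$$

Now let $k'=k+2l$ with $l\ne0$, and put $s=\log(1+2|l|/k)\ge2h_k$. Then $|t+\log(k'/k)|\ge s-h_k$, and

$$
\sinh(s-h_k)-\sinh h_k\ge\tfrac12\big(e^{s-h_k}-e^{h_k}\big)=(|l|-1)\sinh h_k.
$$

By (11), the terms of (12) with $k'\ne k$ have total absolute value at most

$$
\tfrac32\sum_{l\ne0}\big(|l|\sinh h_k\big)^{-2q}\le5(\sinh h_k)^{-2q}.
$$

Comparing with (13), we obtain

$$
(-1)^if(u)\ge\frac2u\ge\frac2{3\nu}\qquad\text{whenever }u\in I_k\text{ and }\theta(t)=i\pi,\ i\in\mathbb Z. \tag{14}
$$

**Step 3: counting.** We have $\omega_j(y_0e^t)\ge e^{-|t|}\omega_j(y_0)$. So (10) gives

$$
\theta'(t)=\sum_{j\in J_0}\omega_j(y_0e^t)\ge(1-\delta)\Omega e^{-|t|}.
$$

The variation of $\theta$ across $I_k$ is therefore at least $(1-3\delta)\Omega(2h_k-2h_k^2)$. The points (14) in $I_k$ exhibit at least

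$$
(1-\varepsilon)\frac\Omega\pi(2h_k-2h_k^2)-2
$$

sign changes. The sum $\sum_{k\le K}2h_k$ telescopes and is at least $\log K$, while $\sum_kh_k^2\le2$. The total number of sign changes is thus at least

$$
(1-\varepsilon)\frac\Omega\pi\log K-C\nu\ \ge\ (1-\varepsilon)\frac\Omega\pi\log\min(X,\nu)-C\nu.
$$

It remains to check their amplitude. By (11), $|R(y)|\le C\nu^{2q}/(1+y^2)$ for $y>0$. Comparing (8) with the same formula for $\tanh u$ gives $\|f\|\le C\nu^{2q}$. Hence $|f|\ge\nu^{-C}\|f\|$ at all the points (14). □

### A.3. Growth estimates

Put $r=1/(4\kappa+4)$. For $|\phi|<\pi/2$ let

$$
g(\phi)\triangleq\operatorname{artanh}|\sin\phi|=\log\frac{1+|\sin\phi|}{\cos\phi}\le\frac{|\phi|}{\cos\phi}.
$$

**Lemma 1.** *Every network $f$ satisfying Assumption A obeys the following bounds, with $C=C(\kappa)$.*

- (a) *$|f(u)|\le C\nu\,e^{\Omega g(\arg u)}\|f\|$ for $\operatorname{Re}u>0$.*
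- (b) *$|f(u)|\le C^\nu\|f\|$ for complex $|u|\le4r$.*
- (c) *$|f(u)-f(+\infty)|\le C^\nu e^{-u}\|f\|$ for $u\ge1$.*
- (d) *$\max_{[r/2,r]}|f|\ge C^{-\nu}\|f\|$.*

*Proof.* Let $S(y)=yR(y)$ and $\|S\|=\sup_{\mathbb R}|S|$. We may assume $S\not\equiv0$. Since $f(0)=c_0$, we have $|c_0|\le\|f\|$ and $\|f_0\|\le2\|f\|$. Formula (8) becomes

$$
f_0(u)=\frac4\pi\sum_k\frac1kS\Big(\frac{k\pi}{2u}\Big). \tag{15}
$$

*Bounds for $S$.* Let $B=B_{\{1,\dots,\nu\}}$. The product $SB$ is bounded and holomorphic in the upper half-plane, and $|B|=1$ on $\mathbb R$. Hence

$$
|S(z)|\le\|S\|/|B(z)|,\qquad\operatorname{Im}z\ge0, \tag{16}
$$

and $|S(\bar z)|=|S(z)|$. By (9) and the convexity of $\operatorname{artanh}$ on $[0,1)$,

$$
|S(z)|\le\|S\|e^{\Omega g(\arg z)},\qquad\operatorname{Re}z>0. \tag{17}
$$

If $|z|\le1/(2\nu)$ or $|z|\ge2\kappa\nu$, then $1/|B(z)|\le\big(\frac{2\nu+1}{2\nu-1}\big)^\nu\le3$. As $S$ vanishes at $0$ and at infinity, Schwarz's lemma gives

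$$
|S(z)|\le6\nu|z|\,\|S\|\quad\Big(|z|\le\frac1{2\nu}\Big),\qquad |S(z)|\le\frac{6\kappa\nu}{|z|}\|S\|\quad(|z|\ge2\kappa\nu). \tag{18}
$$

For real $z\neq0$, both inequalities hold without restriction.

*Recovering $S$ from $f$.* By (15) and (18), $|f_0(\pi/(2y))|\le10\kappa\nu\|S\|/y$ for $y>0$. Let $\operatorname{mob}$ denote the Möbius function. Inversion of (15) yields

$$
S(y)=\frac\pi4\sum_k\frac{\operatorname{mob}(k)}k\,f_0\Big(\frac\pi{2ky}\Big),
$$

the underlying double series being absolutely convergent by (18). Splitting the sum at an integer $K\ge1$ gives

$$
|S(y)|\le(1+\log K)\max_{[0,\pi/(2y)]}|f_0|+\frac{10\kappa\nu}{Ky}\|S\|. \tag{19}
$$

By (18), $|S|$ attains its maximum at some $y\ge1/(6\nu)$. With $K=\lceil120\kappa\nu^2\rceil$ we obtain

$$
\|S\|\le C\log\nu\,\|f\|. \tag{20}
$$

*Part (a).* By (18), the terms of (15) whose argument has modulus at most $1/(2\nu)$ or at least $2\kappa\nu$ contribute at most $C\|S\|$. The other indices $k$ lie in an interval whose endpoints have ratio $4\kappa\nu^2$, so their reciprocals sum to at most $C\log\nu$. By (17),

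$$
|f_0(u)|\le C\log\nu\,\|S\|\,e^{\Omega g(\arg u)}. \tag{21}
$$

Together with (20), this proves (a).

*Parts (b) and (c).* Let $\Gamma$ be the positively oriented curve at distance $1/2$ from the segment $[i,i\kappa]$. If $\chi(-iz)$ is holomorphic on and inside $\Gamma$, the residue theorem gives

$$
\sum_{j=1}^\nu c_j\chi(a_j)=\frac1\pi\oint_\Gamma R(z)\chi(-iz)\,dz.
$$

On $\Gamma$, (16) and (20) give $|R|\le2(4\kappa+1)^\nu\|S\|\le C^\nu\|f\|$.

For (b), take $\chi(a)=\tanh(au)$. The relevant values of $a$ satisfy $|au|\le1$, so $\chi$ is bounded. For (c), take $\chi(a)=\tanh(au)-1$. The relevant values satisfy $\operatorname{Re}a\ge1/2$, so $|\chi(a)|\le4e^{-u}$.

*Part (d).* Write $S=Q/\prod_j(a_j^2+y^2)$ with $\deg Q<2\nu$, and let $Y=\pi/(2r)$. Chebyshev's bound on the growth of a polynomial outside an interval [10] gives, for real $y$,

$$
|Q(y)|\le C^\nu(1+y^2)^\nu\max_{[Y,2Y]}|Q|.
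$$

Therefore $\|S\|\le C_2^\nu\max_{[Y,2Y]}|S|$ for some $C_2=C_2(\kappa)$. Apply (19) on $[Y,2Y]$ with $K=\lceil20\kappa\nu C_2^\nu\rceil$. This gives $\|S\|\le C^\nu\max_{[0,r]}|f_0|$. By (21) and $c_0=f(0)$,

$$
\|f\|\le C^\nu\max_{[0,r]}|f|.
$$

Finally, apply the two-constants theorem [11] to the disc $|u|<4r$ slit along $[r/2,r]$. With (b), it gives

$$
\max_{[0,r]}|f|\le\Big(\max_{[r/2,r]}|f|\Big)^\alpha\big(C^\nu\|f\|\big)^{1-\alpha}
$$

for an absolute constant $\alpha\in(0,1)$. The last two inequalities prove (d). □

### A.4. Proof of Theorem 2

We need a Jensen-type count with the correct constant.

**Lemma 2.** *For each $\delta\in(0,1/2)$ there is $C_\delta$ with the following property. Let $F$ be holomorphic near the strip $|\operatorname{Im}t|\le\delta$, real on $\mathbb R$, and bounded by $e^G$ in the strip. Suppose that $F$ alternates in sign at $t_1<\dots<t_P$, with $|F(t_i)|\ge1$ and $t_P-t_1\le L$, where $L\ge C_\delta$. Then*

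$$
P\le\frac{LG}{\pi\delta(1-\delta)^3}+C_\delta L.
$$

*Proof.* The function $\psi(t)=\log\coth(\pi t/(4\delta))$ is positive, decreasing and convex on $(0,\infty)$, and $\int_0^\infty\psi=\pi\delta/2$.

Choose a zero $z_l$ of $F$ in each interval $(t_l,t_{l+1})$. The product $\prod_l\tanh(\pi(t-z_l)/(4\delta))$ has modulus one on the boundary of the strip. The quotient of $F$ by this product is bounded and holomorphic, so it is bounded by $e^G$. Evaluating at $t_i$ gives

$$
G\ge\sum_l\psi(|t_i-z_l|)\ge\sum_{l\ne i}\psi(|t_i-t_l|).
$$

Put $P'=(1-\delta)P$. For an integer $1\le h\le\delta P$, there are at least $P'$ differences $t_{i+h}-t_i$, and they sum to at most $hL$. Summing the last inequality over $i$, and using convexity and monotonicity, we get

$$
PG\ge2P'\sum_{1\le h\le\delta P}\psi\Big(\frac{hL}{P'}\Big)\ge\frac{2P'^2}L\int_{L/P'}^{\delta L}\psi.
$$

If $L$ and $P/L$ are both at least a suitable $C_\delta$, the integral is at least $(1-\delta)\pi\delta/2$. The claim follows. □

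Normalize $\|f\|=1$, and let $u_0<\dots<u_M$ be as in the definition of $V$. We divide these points into three groups.

Suppose that some $u_i$ lies in $(0,r]$. Apply Jensen's formula on the disc of radius $3r$ centred at $u_i$. By Lemma 1(b), $f$ has at most $C(\nu+\Lambda)$ zeros in $[0,r]$. This bounds the number of points in the first group.

By Lemma 1(c), $|f(u)-f(+\infty)|<e^{-\Lambda}$ for $u\ge X_1\triangleq C(\nu+\Lambda)$. Two consecutive values $f(u_i)$ differ by at least $2e^{-\Lambda}$, so at most one point lies beyond $X_1$.

The logarithms of the remaining points lie in an interval of length

$$
L=\log\min(X,\nu+\Lambda)+C.
$$

Choose $\delta$ so that $(1-\delta)^3\cos\delta\ge1/(1+\varepsilon)$, and enlarge $C$ so that $L\ge C_\delta$. By Lemma 1(a), we may apply Lemma 2 to $F(t)=e^\Lambda f(e^t)$ with

$$
G=\Lambda+\log(C\nu)+\frac{\Omega\delta}{\cos\delta}.
$$

Since $\Lambda\ge\log\nu$, this group has at most $\big((1+\varepsilon)\Omega/\pi+C\Lambda\big)L$ points. Adding the three counts proves (6). □

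### A.5. Proof of Theorem 3

We first show that a nonzero network satisfying Assumption A has at most $C\nu X$ zeros in $[-X,X]$. Since $f(-u)$ has the same form as $f(u)$, it suffices to consider $[0,X]$.

Normalize $\|f\|=1$. By Lemma 1(d), there is $u_*\in[r/2,r]$ with $|f(u_*)|\ge C^{-\nu}$. Jensen's formula and Lemma 1(b) show that $f$ has at most $C\nu$ zeros in $[0,r]$.

In the half-plane $\operatorname{Re}u\ge r/4$ we have $e^{g(\arg u)}\le8|u|/r$. By Lemma 1(a) and $\Omega\le\nu$, the function $f(u)/u^\nu$ is bounded there by $C^\nu$. Divide it by the Blaschke factors of this half-plane for the zeros $z\in(r,X]$, and evaluate at $u_*$. This gives

$$
\prod_z\frac{z-u_*}{z+u_*-r/2}\ge C^{-\nu}.
$$

Each factor is at most $1-r/(4X)$, so there are at most $C\nu X$ factors. This proves the bound on zeros.

The difference of two networks in Theorem 3 is a network with at most $2\nu$ distinct slopes. If their parameters differ, then this difference is either a nonzero constant or has a largest slope $a$ with nonzero coefficient. In the second case it has a pole at $i\pi/(2a)$. So it is not the zero function, and the bound on zeros proves injectivity.

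A nonzero tangent vector $(\dot c_0,\dot c_j,\dot a_j)$ gives the function

$$
\dot c_0+\sum_{j=1}^\nu\Big(\dot c_j\tanh(a_ju)+c_j\dot a_j\,u\operatorname{sech}^2(a_ju)\Big).
$$

Since every $c_j\ne0$, the same argument shows that this function is not zero. Replacing derivatives by difference quotients exhibits it as a limit of networks with $2\nu$ distinct slopes in $[1,\kappa+1]$. The convergence is uniform on $[0,\infty)$, and locally uniform in the right half-plane and in the disc used in Lemma 1(b).

Parts (a), (b) and (d) of Lemma 1 therefore hold for this function, with $\kappa+1$ in place of $\kappa$ and $2\nu$ in place of both $\nu$ and $\Omega$. The bound on zeros used only those three parts. Hence the function cannot vanish on the whole window, and the Jacobian has full rank. □

## References

[1] A. Alessandri, M. Maggiore, and M. Sanguineti, "Parameter-estimation-based learning for feedforward neural networks: convergence and robustness analysis", in *Proceedings of ESANN*, 1998, pp. 285–290.

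[2] Y. Yang, V. G. Lopez, and M. A. Müller, "Local observability and moving horizon estimation-based training of feedforward neural networks", arXiv:2605.29013, 2026.

[3] H. J. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input–output map", *Neural Networks*, vol. 5, pp. 589–593, 1992.

[4] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification", *Journal of Nonlinear Science*, vol. 12, pp. 553–583, 2002.

[5] P. Grohs and M. Trödler, "Full rank and stable sampling of tanh networks", arXiv:2611.25867, 2026.

[6] Y. Xia and Z. Xu, "Finite samples for shallow neural networks", arXiv:2503.12744, 2025.

[7] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians", in *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010, pp. 553–562.

[8] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov, "Estimating the number of real zeros of linear combinations of radicals of polynomials", arXiv:2609.02871, 2026.

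[9] C. Fefferman, "Reconstructing a neural net from its output", *Revista Matemática Iberoamericana*, vol. 10, pp. 507–555, 1994.

[10] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer-Verlag, 1995.

[11] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
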